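\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\RR{{\mathbb R}}
\newcommand\sB{{\mathcal B}}
\newcommand\bA{\mathbf{A}}
\newcommand\bK{\mathbf{K}}
\newcommand\bW{\mathbf{W}}
\newcommand\bg{\mathbf{g}}
\newcommand\Oc{\Omega_{2c/3}}
\newcommand\On{\Omega_{n_1,\ldots,n_k}}

\title[A Short Proof of Exact Recovery]{A Short Proof of Exact Recovery in the $k$-Community Gaussian Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Z.~Li's theorem on exact recovery by maximum likelihood in a Gaussian mixture model with $k\geq 2$ communities of unequal sizes and entry-dependent noise intensities. The chains of label changes used in earlier proofs, and their enumeration, are replaced by one inequality of the form $Z\leq V(1+Z)$. The same inequality handles known community sizes. Both of Li's converse theorems for hypergraphs follow from a single conditioning argument.
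\end{abstract}

\maketitle

\section{Introduction}

Many networks consist of groups whose members behave alike, and community detection is the task of finding these groups from noisy data; see \cite{EA18} for a survey. An estimator achieves exact recovery if, with probability tending to $1$, it places every vertex in the right group.

In this paper we consider the model of Li \cite{Li20}. There are $n$ vertices in $k$ communities, and one observes a matrix determined by the communities, with independent Gaussian noise whose variance may change from entry to entry. Li's main theorem \cite[Theorem 2.6]{Li20} states that the maximum likelihood estimator (MLE) achieves exact recovery under two conditions on a weighted squared distance between signals. Assignments far from the truth must be well separated from it, and for nearby assignments, correcting one label must reduce the squared distance by somewhat more than $8\log(nk)$. Li also proves a version for known community sizes, and two converses for hypergraphs. We prove all four results. Numbering and comparisons refer to the arXiv version of \cite{Li20}.

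We first describe the closest earlier work. Kim, Bandeira and Goemans \cite{KBG} found the threshold for two equal communities on a hypergraph, using a union bound that treats near and far assignments separately. Li extended this approach to $k$ communities in \cite{Li19,Li20}. The shortest version we know is that of Li and Yang \cite[Proposition 2.5]{LY}, which allows dependent noise, but takes $k$ fixed and has differently formulated hypotheses. In both \cite{Li20} and \cite{LY} the near assignments take four steps. Each one is joined to the truth by a chain of corrections, the gains are added along the chain, the assignments at each Hamming distance are counted, and a geometric series is summed.

We keep the union bound and the one-line estimate for far assignments, and remove these four steps. We let the center of the sum over near assignments vary, and choose the center at which the sum $Z$ is largest. A single correction then gives $Z\leq V(1+Z)$, where $V\to0$. The resulting error bound is the same as Li's. Bounding a sum by maximizing over its base point is a known device in statistical mechanics; we take it from the susceptibility bound of Duminil-Copin and Tassion \cite[Section 1.4]{DCT}. For known sizes it also replaces the product over cycle types used in \cite{Li19,Li20}.

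For the converses we follow \cite{ABH,KBG,Li20} in fixing a set $H$ of vertices and using the independence of the hyperedges that meet $H$ once. In \cite{Li20} the remaining hyperedges are controlled for all competitors simultaneously, through the maximum of a dependent Gaussian family, and this is done separately for each converse. We use the standard two-round exposure instead. The independent hyperedges select one competitor, and the others then contribute a single Gaussian variable.

The paper is arranged as follows. Section \ref{s:main} defines the models and states the results. Section \ref{s:gm} proves the main theorem, and Section \ref{s:hg} its converse for hypergraphs. Sections \ref{s:gm2} and \ref{s:hg2} do the same for known community sizes. Appendix \ref{s:app}, which the proofs do not use, shows that two conventions taken from the proofs in \cite{Li20} are necessary.

\section{Background and Main Results}\label{s:main}

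In this section we fix notation and state the four theorems. All parameters other than $\delta$ may depend on $n$. Each $o(1)$ is uniform over the vertices and assignments involved.

\subsection{Gaussian mixture model}

Let $n\geq k\geq2$, and let $\Omega$ be the set of assignments $x:[n]\to[k]$. For $x,z\in\Omega$ put
\[
n_i(x)=|x^{-1}(i)|,\qquad t_{i,j}(x,z)=|x^{-1}(i)\cap z^{-1}(j)|.
\]
For $c\in(0,1)$, let $\Omega_c=\{x:n_i(x)\geq cn\text{ for all }i\}$. The true assignment is $y\in\Omega_c$. We write $n_i=n_i(y)$ and $\On=\{x:n_i(x)=n_i\text{ for all }i\}$.

Given $\theta:\Omega\times[p]\times[k]\to\RR$, define the $p\times n$ matrix $\bA_x$ by $(\bA_x)_{i,j}=\theta(x,i,x(j))$. The observation is
\[
\bK_y=\bA_y+\Sigma*\bW,
\]
where $\Sigma=(\sigma_{i,j})$ has positive entries, $\bW$ has i.i.d.\ standard Gaussian entries, and $*$ is the entrywise product. With $\Phi=(1/\sigma_{i,j})$ and the Euclidean norm on matrices, set
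\[
F(x)=\|\Phi*(\bK_y-\bA_x)\|^2,\qquad L(x,z)=\|\Phi*(\bA_x-\bA_z)\|^2.
\]
The MLEs $\hat y$ and $\check y$ minimize $F$ over $\Oc$ and over $\On$, respectively.

The class $C(x)$ consists of the assignments $\eta\circ x$, with $\eta$ a permutation of $[k]$, for which $\bA_{\eta\circ x}=\bA_x$. Thus $F$ is constant on classes. As in \cite{Li20}, the events $\hat y\in C(y)$ and $\check y\in C(y)$ mean that every minimizer lies in $C(y)$. A permutation $w$ of $[k]$ is \emph{$\theta$-preserving} if $\theta(w\circ x,i,w(a))=\theta(x,i,a)$ for all $x,i,a$. In that case $w\circ x\in C(x)$ for all $x$.

Fix $\epsilon\in(0,\frac{2c}{3k})$, so that $\epsilon<c/3$. We write $t(x,z)\in\sB_\epsilon$ if some $\theta$-preserving permutation $w$ satisfies
\begin{equation}\label{e:B}
t_{w(i),i}(x,z)=\max_{j}t_{j,i}(x,z)\geq\max\{n_i,n_i(z)\}-\epsilon n\qquad\text{for all }i\in[k].
\end{equation}
For $z\in\On$ this is the definition in \cite{Li20}. The proof there also uses it for $z$ with other sizes, after checking both lower bounds in \eqref{e:B}; see \cite[(3.14)]{Li20}. Such $z$ must be allowed (Example \ref{x:1}). Requiring both bounds, rather than either one, only weakens Assumption \ref{a:step}.

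\begin{assumption}\label{a:far}
All $\sigma_{i,j}\leq B_1$, and $\|\bA_x-\bA_y\|^2\geq T(n)$ for every $x\in\Oc$ with $t(x,y)\notin\sB_\epsilon$.
\end{assumption}

In what follows $\Delta>0$, and $\Delta'=\Delta(1+o(1))$.

\begin{assumption}\label{a:step}
Let $x,z,z'\in\Oc$, with $z\notin C(x)$ and $t(x,z)\in\sB_\epsilon$ for $w=\mathrm{id}$. If $z'$ arises from $z$ by giving the label $x(v)$ to one vertex $v$ with $z(v)\neq x(v)$, then
\[
L(x,z)-L(x,z')\geq\Delta'.
\]
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.6]{Li20}}]\label{t:main}
Let Assumptions \ref{a:far} and \ref{a:step} hold, and put $V=nke^{-\Delta'/8}$. If $V<1$, then
\begin{equation}\label{e:bound}
\Pr(\hat y\notin C(y))\leq k^ne^{-T(n)/(8B_1^2)}+\frac{V}{1-V}.
\end{equation}
In particular, $\Pr(\hat y\in C(y))\to1$ if, for some constant $\delta>0$,
\begin{equation}\label{e:lim}
n\log k-\frac{T(n)}{8B_1^2}\to-\infty
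\qquad\text{and}\qquad
\log k+\log n-\frac{\Delta(1-\delta)}{8}\to-\infty.
\end{equation}
\end{theorem}

The two assumptions are Assumptions 2.2 and 2.4 of \cite{Li20}. The identifiability condition imposed there (Assumption 2.5) is not needed. When the sizes are known, labels are corrected along cycles, as in \cite[Assumption 2.7]{Li20}.

\begin{assumption}\label{a:cycle}
Let $x,z\in\On$, with $t(x,z)\in\sB_\epsilon$ for $w=\mathrm{id}$. Let $u_1,\ldots,u_j$, $j\geq2$, be distinct vertices with $z(u_i)\neq x(u_i)=z(u_{i-1})$ for all $i\in[j]$, where $u_0=u_j$. If $z'$ equals $x$ on these vertices and $z$ elsewhere, then
\[
L(x,z)-L(x,z')\geq j\Delta'.
\]
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.8]{Li20}}]\label{t:fixed}
Let Assumptions \ref{a:far} and \ref{a:cycle} hold for an $\epsilon$ such that
\begin{equation}\label{e:gap}
\epsilon n<|n_i-n_j|\qquad\text{whenever }n_i\neq n_j.
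\end{equation}
If \eqref{e:lim} holds, then $\Pr(\check y\in C(y))\to1$.
\end{theorem}

In \cite{Li20} the choice \eqref{e:gap} is made at the start of the proof. We put it in the statement because it cannot be omitted (Example \ref{x:2}).

\subsection{Hypergraphs}

Let $2\leq s_1\leq s_2$ and $\phi:\bigcup_{s=s_1}^{s_2}[k]^s\to\RR$. In the hypergraph model all arrays are indexed by the hyperedges $\alpha\in\bigcup_{s=s_1}^{s_2}[n]^s$, and
\[
(\bA_x)_{\alpha}=\phi(x(\alpha_1),\ldots,x(\alpha_s)).
\]
The other definitions are unchanged.

Let $H\subset[n]$. For each $g\in H$, fix an assignment $y^{(g)}$ that differs from $y$ exactly at $g$. Let $E_g$ be the set of hyperedges that have exactly one coordinate in $H$, that coordinate being $g$, and put
\[
S_g=\sum_{\alpha\in E_g}\sigma_\alpha^{-2}\,(\bA_{y^{(g)}}-\bA_y)_\alpha^2 .
\]
These are the sums written out in the hypotheses of \cite[Theorems 2.9 and 2.10]{Li20}.

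\begin{theorem}[{\cite[Theorem 2.9]{Li20}}]\label{t:conv}
Suppose that $\min_in_i\to\infty$, that $|H|=n^{1-o(1)}$, and that $S_g=(1+o(1))L(y^{(g)},y)$ for $g\in H$. If, for some constant $\delta>0$,
\[
\max_{g\in H}L(y^{(g)},y)<8(1-\delta)\log n,
\]
then $\Pr(\hat y\in C(y))\to0$.
\end{theorem}

For known sizes, take $H=H_1\cup H_2$, where $H_1$ and $H_2$ are subsets of two different communities of $y$. Let $y^{(g)}$ move $g$ to the other of these two communities, and let $y^{(uv)}$ be $y$ with the labels of $u$ and $v$ exchanged.

\begin{theorem}[{\cite[Theorem 2.10]{Li20}}]\label{t:conv2}
Suppose that $\min_in_i\to\infty$, that $|H_1|=|H_2|=n^{1-o(1)}$, that $S_g$ is the same for all $g\in H$, and that $S_u+S_v=(1+o(1))L(y^{(uv)},y)$ for $u\in H_1$, $v\in H_2$. If, for some constant $\delta>0$,
\[
\max_{u\in H_1,\,v\in H_2}L(y^{(uv)},y)<16(1-\delta)\log n,
\]
then $\Pr(\check y\in C(y))\to0$.
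\end{theorem}

Li assumes in addition that $|H|=o(n)$ and, in Theorem \ref{t:conv}, that the numbers $L(y^{(g)},y)$ have bounded ratios. We use neither condition.

\section{Exact Recovery on $k$-Community Gaussian Mixture Models}\label{s:gm}

In this section we prove Theorem \ref{t:main}. Put $D_x=\Phi*(\bA_x-\bA_y)$. Since $F(x)=\|\bW-D_x\|^2$,
\begin{equation}\label{e:diff}
F(x)-F(y)=L(x,y)-2\langle\bW,D_x\rangle .
\end{equation}
Here $\langle\bW,D_x\rangle$ is a centered Gaussian of variance $L(x,y)$, so the Gaussian tail bound gives
\begin{equation}\label{e:tail}
\Pr(F(x)\leq F(y))\leq e^{-L(x,y)/8}.
\end{equation}
Say that $x$ is \emph{close to} $z$ if $t_{i,i}(x,z)\geq\max\{n_i,n_i(z)\}-\epsilon n$ for all $i$, and define
\[
Z(z)=\sum_{x\neq z,\ x\text{ close to }z}e^{-L(x,z)/8}.
\]

\begin{lemma}\label{l:Z}
If Assumption \ref{a:step} holds and $V<1$, then $Z(y)\leq V/(1-V)$.
\end{lemma}

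\begin{proof}
Let $z$ maximize $Z$ over $\Omega$. For each $x\neq z$ close to $z$, pick a vertex $v$ with $z(v)\neq x(v)$, and form $z'$ from $z$ by giving $v$ the label $x(v)$. Then $x$ is close to $z'$, because the change neither decreases $t_{i,i}(x,z)$ nor increases $n_i(z)-t_{i,i}(x,z)$.

Assumption \ref{a:step} applies to $x,z,z'$. Indeed, for each $i$, all three give the label $i$ to the same $t_{i,i}(x,z)\geq(c-\epsilon)n>2cn/3$ vertices. So they lie in $\Oc$, and $z=\eta\circ x$ would force $\eta=\mathrm{id}$, whence $z\notin C(x)$. Also $t_{j,i}(x,z)\leq\epsilon n<t_{i,i}(x,z)$ for $j\neq i$, so \eqref{e:B} holds with $w=\mathrm{id}$.

Thus $e^{-L(x,z)/8}\leq e^{-\Delta'/8}e^{-L(x,z')/8}$. Sum over $x$, grouping the terms according to $z'$, which takes at most $nk$ values:
\begin{equation}\label{e:key}
Z(z)\leq e^{-\Delta'/8}\sum_{z'}\bigl(1+Z(z')\bigr)\leq V\bigl(1+Z(z)\bigr).
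\end{equation}
The term $1$ accounts for $x=z'$. Hence $Z(y)\leq Z(z)\leq V/(1-V)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
Choose one $x$ from each class in $\Oc$ other than $C(y)$. By \eqref{e:tail}, $\Pr(\hat y\notin C(y))$ is at most the sum of $e^{-L(x,y)/8}$ over these representatives.

Those with $t(x,y)\notin\sB_\epsilon$ number at most $k^n$, and have $L(x,y)\geq T(n)/B_1^2$ by Assumption \ref{a:far}. If $t(x,y)\in\sB_\epsilon$ with permutation $w$, replace $x$ by $w^{-1}\circ x$, which lies in the same class and is close to $y$. These representatives therefore contribute at most $Z(y)$, and Lemma \ref{l:Z} gives \eqref{e:bound}. Under \eqref{e:lim} both terms in \eqref{e:bound} tend to $0$, since $\Delta'\geq(1-\delta)\Delta$ for large $n$.
\end{proof}

\section{Failure of Exact Recovery on $k$-Community Hypergraphs}\label{s:hg}

In this section we prove a lemma that covers both single moves and exchanges, and deduce Theorem \ref{t:conv}.

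Let $m\in\{1,2\}$, and let $H$ be the disjoint union of $H_1,\ldots,H_m$. For $\bg=(g_1,\ldots,g_m)$ in $H_1\times\cdots\times H_m$, let $y^{\bg}$ agree with $y^{(g_i)}$ at $g_i$ for each $i$, and with $y$ elsewhere. Write $L_\bg=L(y^\bg,y)$.

\begin{lemma}\label{l:bad}
Let $\delta\in(0,1)$ be a constant. Suppose that, for all $i$ and $\bg$,
\[
|H_i|=n^{1-o(1)},\qquad S_{g_i}=(1+o(1))\frac{L_\bg}{m},\qquad L_\bg\leq8m(1-\delta)\log n.
\]
Then, with probability tending to $1$, some $\bg$ satisfies $F(y^\bg)\leq F(y)$.
\end{lemma}

\begin{proof}
Let $U_g$ equal $D_{y^{(g)}}$ on $E_g$ and $0$ elsewhere, so that $\|U_g\|^2=S_g$. Put $\tau=\sqrt{(2-\delta)\log n}$, and call $g\in H$ \emph{bad} if $\langle\bW,U_g\rangle\geq\tau\sqrt{S_g}$. The sets $E_g$ are disjoint, so vertices are bad independently, each with probability at least
\[
\frac1{\sqrt{2\pi}}\int_\tau^{\tau+1}e^{-r^2/2}\,dr=n^{-1+\delta/2-o(1)}.
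\]
Hence $H_i$ has no bad vertex with probability at most $\exp(-n^{\delta/2-o(1)})\to0$.

Condition on the entries of $\bW$ in $E'=\bigcup_{g\in H}E_g$, and suppose that each $H_i$ has a bad vertex. Let $g_i$ be the least one. A hyperedge in $E_g$ contains no vertex of $H$ other than $g$, so
\[
D_{y^\bg}=U_{g_1}+\cdots+U_{g_m}+R,
\]
where $R$ vanishes on $E'$ and $\|R\|^2=L_\bg-\sum_iS_{g_i}=o(1)L_\bg$. The conditioning fixes $R$, and leaves $\langle\bW,R\rangle$ a centered Gaussian of variance $\|R\|^2$. So $\langle\bW,R\rangle\geq-\sqrt{L_\bg}$ with conditional probability $1-o(1)$. On this event, for large $n$,
\[
\langle\bW,D_{y^\bg}\rangle
\geq\bigl((1-o(1))\sqrt m\,\tau-1\bigr)\sqrt{L_\bg}
\geq\sqrt{2m(1-\delta)\log n}\,\sqrt{L_\bg}
\geq\frac{L_\bg}{2}.
\]
By \eqref{e:diff}, $F(y^\bg)\leq F(y)$.
\end{proof}

When $L_\bg>0$, the event $F(y^\bg)=F(y)$ has probability zero. So the convention on ties matters only if some $y^\bg$ has the same signal as $y$.

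\begin{proof}[\textbf{Proof of Theorem \ref{t:conv}}]
Once all $n_i\geq3$, we have $n_i-1\geq2cn/3$, so $y^{(g)}\in\Oc$. Also $y^{(g)}\notin C(y)$, since it differs from $y$ but agrees with $y$ somewhere in every community. Apply Lemma \ref{l:bad} with $m=1$.
\end{proof}

\section{Exact Recovery on Gaussian Mixture Models with Fixed Community Sizes}\label{s:gm2}

In this section we run the argument of Section \ref{s:gm} inside $\On$.

\begin{proof}[\textbf{Proof of Theorem \ref{t:fixed}}]
Take $n$ large enough that $V<1$. Let $Z^*(z)$ be the sum $Z(z)$ restricted to $x\in\On$, and let $z$ maximize $Z^*$ over $\On$.

Let $x\in\On\setminus\{z\}$ be close to $z$. On the set of vertices where they differ, $x$ and $z$ use each label equally often. So this set has a permutation $\pi$ with $x=z\circ\pi$ on it, and $\pi$ has no fixed point. Any cycle of $\pi$, numbered so that $\pi(u_i)=u_{i-1}$, gives $u_1,\ldots,u_j$ and $z'\in\On$ as in Assumption \ref{a:cycle}. As in Lemma \ref{l:Z}, $t(x,z)\in\sB_\epsilon$ with $w=\mathrm{id}$, and $x$ is close to $z'$. Since $z'(u_i)=z(u_{i-1})$, there are at most $n^j$ possible $z'$ for each $j$. As $ne^{-\Delta'/8}=V/k<1/2$, inequality \eqref{e:key} becomes
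\[
Z^*(z)\leq\sum_{j\geq2}(V/k)^j\bigl(1+Z^*(z)\bigr)\leq V\bigl(1+Z^*(z)\bigr).
\]
Thus $Z^*(y)\leq V/(1-V)$.

Now repeat the proof of Theorem \ref{t:main} with representatives $x\in\On\subset\Oc$ and with $Z^*$ in place of $Z$. We need only check that $w^{-1}\circ x\in\On$. Its $i$th community has size
\[
n_{w(i)}\geq t_{w(i),i}(x,y)\geq n_i-\epsilon n.
\]
By \eqref{e:gap}, $n_{w(i)}\geq n_i$ for every $i$. Both sides sum to $n$, so they are equal.
\end{proof}

\section{Failure of Exact Recovery on Hypergraphs with Fixed Community Sizes}\label{s:hg2}

\begin{proof}[\textbf{Proof of Theorem \ref{t:conv2}}]
Each $y^{(uv)}$ lies in $\On$. For large $n$ it is not in $C(y)$, since it differs from $y$ but agrees with $y$ somewhere in every community. The hypotheses give $S_u=S_v=(1+o(1))L(y^{(uv)},y)/2$. Apply Lemma \ref{l:bad} with $m=2$.
\end{proof}

\appendix

\section{Two Examples Concerning the Hypotheses}\label{s:app}

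In both examples $k=2$ and $\epsilon=1/10$, and $d=d(x,z)$ is the number of vertices at which $x$ and $z$ differ.

\begin{example}\label{x:1}
Theorem \ref{t:main} would be false if Assumption \ref{a:step} were imposed only for $z\in\On$. Take $n_1=n_2=n/2$, $c=1/2$, all $\sigma_{i,j}=1$ and $\Delta=\lfloor\log n\rfloor^2$. Use a row $0$ with $\theta(x,0,a)=10a$, and for each $u\in\Omega_{n_1,n_2}$ a row with $\theta(x,u,a)=\sqrt{\Delta/n}\,\mathbf 1_{x=u}$. For $x\neq z$,
\[
L(x,z)=100d+\Delta\bigl(\mathbf 1_{x\in\Omega_{n_1,n_2}}+\mathbf 1_{z\in\Omega_{n_1,n_2}}\bigr).
\]
So distinct assignments have distinct signals, Assumption \ref{a:far} holds with $B_1=1$ and $T(n)=10n$, and the restricted Assumption \ref{a:step} holds. Condition \eqref{e:lim} holds for every $\delta\in(0,1)$.

The variables $\xi_u=n^{-1/2}\sum_j\bW_{u,j}$ are independent standard Gaussians. For large $n$, there are $\binom{n/2}{\Delta}^2\geq n^\Delta$ assignments $x\in\Omega_{n_1,n_2}$ with $d(x,y)=2\Delta$. The one with the largest $\xi_x$ has $\xi_x\geq\sqrt{\Delta\log n}$ with probability tending to $1$. Its choice is independent of $\xi_y$ and of row $0$, so
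\[
F(x)-F(y)=202\Delta-2\sqrt\Delta\,\xi_x+G,
\]
where $G$ is a centered Gaussian of variance $O(\Delta)$. This is negative with probability tending to $1$.
\end{example}

\begin{example}\label{x:2}
Theorem \ref{t:fixed} would be false without \eqref{e:gap}. Take $n>80$ odd, $n_1=n_2+1$, $y(1)=1$, $c=1/3$, $p=n$ and $\theta(x,i,a)=\mathbf 1_{x(i)=a}$. Let $\sigma_{i,j}^2=B_1^2=n/80$ if $1\in\{i,j\}$, and $\sigma_{i,j}=1$ otherwise.

Both permutations are $\theta$-preserving, and $\|\bA_x-\bA_z\|^2=2d(n-d)$. Hence Assumption \ref{a:far} holds with $T(n)=n^2/10$. When $d\leq2\epsilon n$, correcting a vertex other than $1$ lowers $L$ by at least $2(n-2d)\geq n$, and correcting vertex $1$ does not raise it. So Assumption \ref{a:cycle} and \eqref{e:lim} hold with $\Delta=n/2$.

Starting from $y$, move vertex $1$ to community $2$, and then exchange the names of the communities. The result $x$ lies in $\Omega_{n_1,n_2}\setminus C(y)$, and $L(x,y)=160(n-1)/n$. By \eqref{e:diff}, $\Pr(F(x)<F(y))$ is bounded away from $0$.
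\end{example}

\end{document}
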